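# Kalman's Conjecture for Control: Exact Design Conditions for Neural Feedback Loops with Tame Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a system with a neural network in the loop can be controlled for every tame activation with slopes in a given interval. An activation is *tame* if its slope has one-sided limits at every point and at infinity. Inputs are unconstrained and the controller knows the activation. For a linear system interconnected with a well-posed network of any size, we prove that complete controllability for all tame activations is equivalent to controllability for all linear ones. This is the controllability counterpart of Kalman's conjecture, which is false for stability. We also characterize exponential stabilizability by static, possibly discontinuous, feedback. The only obstruction is a nonconvergent autonomous subsystem that appears when some neurons are made linear. The characterization is global without bilinear terms and local with them. If the input reaches every neuron for all constant slopes, it reduces to stabilizability for linear activations, and to the feasibility of some member of an explicit hierarchy of linear matrix inequalities. An example shows that the global results fail without tameness.

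## I. Introduction

Neural networks are increasingly used as models of the plant to be controlled. The resulting neural feedback loops (NFLs) are usually handled by keeping the weights, replacing each activation by an interval containing its slopes, and solving a linear matrix inequality (LMI). A feasible LMI provides a controller for every activation in the class. An infeasible one is inconclusive: the plant may be impossible to stabilize, or the test may be conservative. This paper identifies the exact condition that such tests approximate.

*Literature Review:* Shah and Cortés [1], building on [2], give sufficient LMIs for the local stabilization of bilinear NFLs by a controller that contains a copy of the network. They ask whether infeasibility can be traced to a bad nonlinearity in the class. For stability analysis, [3] extracts such a nonlinearity when the dual LMI has a rank-one solution, while [4] shows that even the O'Shea–Zames–Falb test is not necessary. Recent designs such as [5], [6] also rely on sufficient quadratic certificates.

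The simplest candidate for an exact condition is to test linear activations only. Kalman [7] conjectured that this suffices for stability. The conjecture is false [8], and in discrete time it fails already with two states [9]. For control, gain scheduling passes from constant to varying parameters under a slow-variation assumption [10], and fixed-point arguments cover bounded perturbations of one controllable linear system [11].

Networks such as those with ReLU activations are piecewise affine, and the controllability of such systems cannot be read from their pieces [12]. Spectral tests are known for convex processes [13] and for continuous-time piecewise linear systems with a right-invertible transfer matrix from the input to the switching variables [14], [15]. For a network, right-invertibility allows no more independent pre-activations than inputs.

*Statement of Contributions:* We consider networks of arbitrary width and depth, depending on both the state and an unconstrained input, with tame activations known to the controller.

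Our first contribution is a necessary and sufficient condition for exponential stabilizability for all such activations (Theorem IV.5). It is local for the general bilinear NFLs of [1] and global when the bilinear terms are absent. If no choice of constant slopes isolates a neuron from the input, it suffices to test linear activations, and an LMI hierarchy is lossless (Corollary IV.6). In that case, infeasibility of the whole hierarchy means that a *linear* activation cannot be stabilized.

Our second contribution shows that, without bilinear terms, controllability for all linear activations implies complete controllability for all tame ones, with no structural assumption (Theorem IV.7). We also give continuous-time versions, a counterexample with non-tame activations, and an example where the LMI of [1] is infeasible although every tame activation can be stabilized.

The underlying strategy is to drive the state along a ray faster than the plant's own instability, lower the growth rate until the ray consists of equilibria, and return along the equilibria. It draws on quasi-static deformation and the return method [16], and on continuation in a discount factor [17]. The main difficulty is that many neurons may switch at once along the way, and no linearization exists there. We resolve it by an induction on rescaled limits, in the spirit of Federer's dimension reduction [18].

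## II. Preliminaries

We collect the facts on activations and networks that we need. Throughout, $|\cdot|$ is the Euclidean norm and a *word* is a finite sequence of input values.

### A. Neural Network Activations

Fix $\alpha<\beta$ with $\alpha\le 0\le\beta$. Any slope interval can be brought to this form by moving a linear term from the activations into the weights. Let $\mathbf\Delta$ be the set of $n\times n$ diagonal matrices with entries $\delta_i\in[\alpha,\beta]$. Let $\mathcal S$ consist of the maps $\xi(v)=(\xi_1(v_1),\dots,\xi_n(v_n))$ with $\xi(0)=0$ whose components have difference quotients in $[\alpha,\beta]$. This set is compact under locally uniform convergence. We call $\xi\in\mathcal S$

- *tame* if $\xi_i(t)=\int_0^t\theta_i$, where each $\theta_i$ has one-sided limits at every point of $[-\infty,\infty]$;
- a *hinge* if each $\xi_i$ is linear, or piecewise affine with exactly one breakpoint;
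- *homogeneous* if it is a hinge with all breakpoints at zero.

After a shift, ReLU, leaky ReLU, tanh, sigmoid, softplus, ELU and GELU are all tame.

For homogeneous $\sigma$ and $w\in[-\infty,\infty]^n$, let $\sigma_w$ be the hinge with the left and right slopes of $\sigma$ and breakpoints $w_i$. An infinite $w_i$ gives a linear neuron. Every hinge has this form, and $w\mapsto\sigma_w$ is continuous.

The *zoom* of $\xi$ with center $c\in\mathbb R^n$ and scale $r>0$ is

$$\xi^{c,r}(v)=\big(\xi(c+rv)-\xi(c)\big)/r. \tag{1}$$

**Lemma II.1** *(Limits of Zooms):* Let $\xi$ be tame and $\xi^{c_j,r_j}\to\zeta$. Then $\zeta$ is tame. If $r_j\to0$, then $\zeta$ is a hinge. If $|c_{j,i}|\to\infty$ and $r_j/|c_{j,i}|\to0$, then $\zeta_i$ is linear. Moreover, $\xi^{0,r}$ has homogeneous limits as $r\to0$ and as $r\to\infty$.

*Proof:* Fix a neuron and drop its index. The zoom has slope $\theta(c_j+r_jt)$ at $t$. Along a subsequence, one of three cases occurs.

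- If $(c_j,r_j)$ converges in $\mathbb R\times(0,\infty)$, the limit is a zoom of $\xi$.
- If $c_j\to c\in\mathbb R$ and $r_j\to0$, let $(c-c_j)/r_j\to w\in[-\infty,\infty]$. The slope tends to $\theta(c-)$ for $t<w$ and to $\theta(c+)$ for $t>w$.
- If $|c_j|+r_j\to\infty$, let $-c_j/r_j\to w\in[-\infty,\infty]$. The slope tends to $\theta(-\infty)$ for $t<w$ and to $\theta(+\infty)$ for $t>w$.

Dominated convergence gives all the claims. ∎

### B. Implicit Neural Networks

An implicit neural network [19] is a map $\Phi:\mathbb R^d\to\mathbb R^l$ given by

$$\Phi(p)=Pp+H\xi(v),\qquad v=Qp+F\xi(v). \tag{2}$$

We always assume that it is *well-posed*, meaning that $I-F\Delta$ is invertible for all $\Delta\in\mathbf\Delta$. This holds for every feedforward network, where $F$ is strictly triangular.

For any $v,v'$, we have $\xi(v)-\xi(v')=\Delta(v-v')$ for some $\Delta\in\mathbf\Delta$. Hence $v\mapsto v-F\xi(v)$ is bi-Lipschitz, uniformly in $\xi$, and it is onto by invariance of domain. So $v$ and $\Phi$ are well defined, Lipschitz in $p$ uniformly in $\xi$, and jointly continuous in $(p,\xi)$. A uniformly small change of $\xi$ produces a uniformly small change of $\Phi$. The *frozen matrices* of (2) are $P+H\Delta(I-F\Delta)^{-1}Q$, for $\Delta\in\mathbf\Delta$.

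**Lemma II.2** *(Solving Network Equations):* Suppose all frozen matrices are surjective, and let $K>0$ bound the norms of their pseudoinverses. For every $\xi\in\mathcal S$:

(i) given $p$ and $y$, there is $p'$ with $\Phi(p')=y$ and $|p'-p|\le K|\Phi(p)-y|$;

(ii) if $d>l$, then $\Phi^{-1}(0)$ has no nonempty, compact, relatively open subset.

*Proof:* Mollifying the $\xi_i$ gives smooth maps $\Phi_\epsilon$ that converge uniformly to $\Phi$ and whose Jacobians are frozen matrices. Solve

$$\dot x=D\Phi_\epsilon(x)^\dagger\big(y-\Phi_\epsilon(p)\big),\qquad x(0)=p .$$

The speed is at most $K|y-\Phi_\epsilon(p)|$, and $\Phi_\epsilon(x(1))=y$. Letting $\epsilon\to0$ along a subsequence proves (i).

For $y=0$, the map $p\mapsto x(1)$ retracts $\mathbb R^d$ onto $\Phi_\epsilon^{-1}(0)$. This closed set is therefore a contractible manifold without boundary, of dimension $d-l\ge1$. Hence it is connected and unbounded. Suppose $\mathcal N$ is a subset as in (ii), and take a bounded open $U\supset\mathcal N$ such that $\Phi\ne0$ on $\partial U$. For small $\epsilon$, the set $\Phi_\epsilon^{-1}(0)$ misses $\partial U$, and it meets $U$ by the speed bound. This is a contradiction. ∎

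## III. Problem Formulation

Consider the system with state $z\in\mathbb R^l$, input $u\in\mathbb R^m$ and $n$ neurons

$$z^+=Az+Bu+Hs+q(z,u,s),\qquad s=\xi(v),\quad v=Cz+Gu+Fs, \tag{3}$$

where $q$ is a vector of quadratic forms, with norm $\|q\|$. This covers the general bilinear NFLs of [1]. Their right-hand sides are polynomials of degree two in the state, input and hidden variables, so shifting an equilibrium to the origin gives (3). The shift makes the $\xi_i$ differ even when the original activation is shared.

We call $\Sigma=(A,B,H,C,G,F)$ the *plant*. The *loop* $(\Sigma,\xi)$ is system (3) with $q=0$. Writing $p=(z,u)$, we denote its dynamics by $z^+=f_\xi(p)$ and its pre-activations by $v_\xi(p)$. An *equilibrium* is a point $e=(z_e,u_e)$ with $f_\xi(e)=z_e$. The linear activation $\xi(v)=\Delta v$ gives

$$[C_\Delta\;\,G_\Delta]=(I-F\Delta)^{-1}[C\;\,G],\qquad [A_\Delta\;\,B_\Delta]=[A\;\,B]+H\Delta[C_\Delta\;\,G_\Delta].$$

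We call $(A_\Delta,B_\Delta)$ a *frozen pair*.

System (3) is *locally* (resp. *globally*) *exponentially stabilizable* if there are a feedback $u=k(z)$ and constants $M>0$, $\rho\in(0,1)$ such that

$$|(z_t,u_t)|\le M\rho^t|z_0|,\qquad t\ge0, \tag{4}$$

for all small (resp. all) $z_0$. As in [1], the feedback may depend on $\xi$. We do not require it to be continuous away from the origin.

**Problem:** Characterize the plants for which (3) is exponentially stabilizable, or the loop is controllable, for every tame activation.

## IV. Controller Design

We first identify the obstruction to stabilization (Section IV-A). We then introduce a class of loops that is closed under rescaling and reduction (Section IV-B) and show that all of its members can be steered to the origin (Section IV-C). This yields the stabilization and controllability theorems (Sections IV-D and IV-E).

### A. Residual Dynamics

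Let $\mathcal R_\Delta$ be the reachable subspace of $(A_\Delta,B_\Delta)$. Neuron $i$ is *isolated at* $\Delta$ if row $i$ of $[C_\Delta\;\,G_\Delta]$ vanishes on $\mathcal R_\Delta\times\mathbb R^m$. Equivalently, the frozen transfer function from $u$ to $v_i$ is zero. Let $\mathcal I_\Delta$ be the set of these neurons.

Suppose that $\xi_i(t)=\delta_it$ for all $i\notin\mathcal I_\Delta$. For $p'\in\mathcal R_\Delta\times\mathbb R^m$, the vector $v'=[C_\Delta\;\,G_\Delta]p'$ vanishes on $\mathcal I_\Delta$, so $\xi(v+v')=\xi(v)+\Delta v'$. Hence

$$f_\xi(p+p')=f_\xi(p)+[A_\Delta\;\,B_\Delta]p'.$$

The loop therefore induces an autonomous system on $\mathbb R^l/\mathcal R_\Delta$, which we call a *residual* of the plant. No input affects it. We consider three conditions on $\Sigma$.

- **(R)** All trajectories of every residual with tame $\xi$ converge to zero.
- **(R₀)** All trajectories of every residual with homogeneous $\xi$ converge to zero.
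- **(E)** For each $\Delta\in\mathbf\Delta$, either $\mathcal I_\Delta=\emptyset$ or $\dim\mathcal R_\Delta\ge l-1$.

Condition (E) holds whenever all frozen pairs are controllable. For one hidden layer ($F=0$), it also holds if $G$ has no zero row, or if $G=0$ and $CB$ has no zero row.

**Lemma IV.1** *(Residuals and Frozen Pairs):* (R) implies (R₀), and (R₀) implies that all frozen pairs are stabilizable. Under (E), these three properties are equivalent.

*Proof:* The first implication is immediate. The second follows by taking $\xi$ linear. Now assume (E) and that all frozen pairs are stabilizable. A residual with $\mathcal I_\Delta=\emptyset$ is the uncontrollable part of $(A_\Delta,B_\Delta)$, which is stable.

It remains to treat one-dimensional residuals. At each point, $\xi(v)=\Delta'v$ for some $\Delta'\in\mathbf\Delta$ that agrees with $\Delta$ outside $\mathcal I_\Delta$. Thus each step multiplies the residual state by the number $a(\Delta')$ induced on $\mathbb R^l/\mathcal R_\Delta$ by the linear activation $\Delta'$. This number is an uncontrollable eigenvalue of $(A_{\Delta'},B_{\Delta'})$ and is continuous in $\Delta'$. By compactness, $\sup|a(\Delta')|<1$. ∎

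### B. Rescaling and Reduction

Let $W_\xi(z)$ be the closure of the set of states that the loop can reach from $z$, including $z$ itself. By continuity, it is forward invariant under every input. A loop is *steerable* if $0\in W_\xi(z)$ for all $z$. It *halves* if every unit vector can be driven into the open ball of radius $1/2$.

The *zoom at an equilibrium* $e$ with scale $r$ is $\zeta=\xi^{c,r}$ with $c=v_\xi(e)$. It describes the same loop in rescaled coordinates:

$$f_\zeta(p)=\big(f_\xi(e+rp)-z_e\big)/r. \tag{5}$$

**Lemma IV.2** *(Halving):*

(i) Halving is an open property of $(A,B,H,\xi)$. Steerable loops halve. If $\xi^{0,r}$ halves for all $r>0$, then $\xi$ is steerable.

(ii) Let $\mathcal H\subset\mathcal S$ be compact and suppose all its members halve. There are $M,\epsilon>0$ and $\rho\in(0,1)$ with the following property. If $\mathcal H$ contains the zooms of $\xi$ at $e$ with all scales $r\le r_0$, then each $z_0$ with $|z_0-z_e|\le r_0$ admits an input such that

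$$|(z_t,u_t)-e|\le M\rho^t|z_0-z_e|. \tag{6}$$

For $e=0$, the same holds for (3) provided $r_0\|q\|\le\epsilon$.

*Proof:* The endpoint of a fixed word depends continuously on the initial state, the matrices, the activation and $q$. Compactness of the unit sphere gives openness. The rest of (i) follows from the definitions and (5).

For (ii), compactness provides $\epsilon>0$ and finitely many words such that, for every member of $\mathcal H$, unit initial state and quadratic term of norm at most $\epsilon$, one of the words halves the norm. At a state at distance $r>0$ from $z_e$, take the word for the zoom with scale $r$, multiply it by $r$, and add $u_e$. Then repeat, holding $u_e$ if $z_e$ is reached. The words have bounded length and bounded rescaled trajectories, which gives (6). Rescaling at the origin replaces $q$ by $rq$, which gives the last claim. ∎

For $\lambda>0$, let $\Sigma_\lambda$ be the plant with $(A,B,H)$ divided by $\lambda$. It has the same $\mathcal R_\Delta$ and $\mathcal I_\Delta$ as $\Sigma$. For homogeneous $\sigma$, its trajectories are those of $(\Sigma,\sigma)$ multiplied by $\lambda^{-t}$. Consequently, the cone $W_\sigma(0)$ does not depend on $\lambda$, and (R₀) passes from $\Sigma$ to $\Sigma_\lambda$ for $\lambda\ge1$.

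Zooming moves the breakpoints away from zero, so we need to track the hinges for which (R₀) is still enough. Let $\Sigma$ satisfy (R₀) and let $\xi$ be a hinge. A *branch* of $\xi$ is an affine map $v\mapsto\Delta v+b$ obtained by extending one affine piece of each $\xi_i$. Substituting the branch for $\xi$ gives an affine system.

The class of its state in $\mathbb R^l/\mathcal R_\Delta$ evolves autonomously and has a unique stationary value, because $(A_\Delta,B_\Delta)$ is stabilizable. For $i\in\mathcal I_\Delta$, the pre-activation $v_i$ depends only on this class, so it also has a stationary value. The loop is *centered* if, for every branch, each nonlinear neuron in $\mathcal I_\Delta$ has its breakpoint at its stationary value.

A loop is *admissible* if either $\Sigma$ satisfies (R) and $\xi$ is tame, or $\Sigma$ satisfies (R₀) and $\xi$ is a hinge for which the loop is centered. Its *size* is $l+m+n$. We use two reductions, each of which lowers the size.

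*Eliminating a linear neuron.* If $\xi_i(t)=\delta t$, then $1-F_{ii}\delta\ne0$ by well-posedness. We solve for $s_i$ and absorb it in the weights. By the Schur complement formula, the new plant is well-posed. Its loops are the loops of $\Sigma$ with $\xi_i(t)=\delta t$.

*Removing a hidden equilibrium.* A *hidden equilibrium* is a vector $(\bar z,\bar u)\ne0$ with

$$A\bar z+B\bar u=\bar z,\qquad C\bar z+G\bar u=0 .$$

If $\bar z=0$, the input direction $\bar u$ has no effect and we delete it. Otherwise, write $z=y+\eta\bar z$ with $y\perp\bar z$, and $u=u'+\eta\bar u$. The loop becomes

$$y^+=\hat f_\xi(y,u'),\qquad \eta^+=\eta+g_\xi(y,u'), \tag{7}$$

where $f_\xi(y,u')=\hat f_\xi+g_\xi\bar z$ and $\hat f_\xi\perp\bar z$. The reduced loop is the $y$-subsystem.

**Lemma IV.3** *(Admissible Loops):*

(i) Let $\Sigma$ satisfy (R₀) and let $\sigma$ be homogeneous. The set $\mathcal K$ of pairs $(\lambda,w)\in[1,\infty)\times[-\infty,\infty]^n$ for which $(\Sigma_\lambda,\sigma_w)$ is centered is closed and contains every $(\lambda,0)$.

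(ii) Zooms at equilibria, and their limits, preserve admissibility and centeredness.

(iii) Both reductions preserve admissibility.

(iv) Admissible loops with $m=0$ are steerable.

*Proof:* (i) If $w=0$, all branches have $b=0$, so all stationary values vanish. Now let $(\lambda_j,w_j)\in\mathcal K$ converge to $(\lambda,w)$. Each branch of $\sigma_w$ is a limit of branches of $\sigma_{w_j}$ with the same $\Delta$. Each nonlinear neuron of $\sigma_w$ is nonlinear in $\sigma_{w_j}$ for large $j$. Since stationary values are continuous in $(\lambda,b)$, the limit is centered.

(ii) A zoom at an equilibrium is an affine change of coordinates. It maps branches, breakpoints and stationary values to their counterparts, so it preserves centeredness. Limits are covered by (i) and Lemma II.1.

(iii) After eliminating a linear neuron, the residuals are residuals of the original plant, and the branch systems are unchanged. Deleting an ineffective input changes neither.

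In (7), the change of input is a linear state feedback. It changes neither $\mathcal R_\Delta$, nor $\mathcal I_\Delta$, nor the dynamics on the quotient. Since $A_\Delta\bar z+B_\Delta\bar u=\bar z$ and the pair is stabilizable, $\bar z\in\mathcal R_\Delta$. The reduced plant therefore has reachable subspaces $\mathcal R_\Delta/\mathbb R\bar z$, and the same isolated neurons, residuals and stationary values.

(iv) If $m=0$, all neurons are isolated and the loop is its own residual. Under (R), we are done. In the centered case, a branch through the origin has zero stationary values. So all breakpoints are at zero and (R₀) applies. ∎

### C. Steering to the Origin

The next result is the core of the paper.

**Proposition IV.4** *(Steering):*

(i) Every admissible loop is steerable.

(ii) If $\Sigma$ satisfies (R₀) and $\sigma$ is homogeneous, then $z_e\in W_\sigma(0)$ for every equilibrium $e$ of $(\Sigma,\sigma)$.

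*Proof:* We use induction on the size, assuming (i) for all smaller sizes. By Lemma IV.1, the matrices $[A_\Delta-I\;\;B_\Delta]$ are surjective, so Lemma II.2 applies to $p\mapsto f_\xi(p)-z$.

*Step 1: reducible loops.* We show that an admissible loop is steerable if it has no inputs, a linear neuron, or a hidden equilibrium. By Lemma IV.3 and the induction hypothesis, only the case (7) needs an argument.

All zooms of the $y$-subsystem at its equilibria, and their limits, are steerable by induction. Hence this subsystem satisfies (6) at all its equilibria, with common constants. Using (6) at the origin makes $(y_t,\eta_t)$ converge to some $(0,\eta_*)$. It suffices to show that $0\in W_\xi(\eta_*\bar z)$ when $\eta_*\ne0$.

Take a small $\tau$ of sign opposite to $\eta_*$. By Lemma II.2(i), the equation $f_\xi(p)-z=\tau\bar z$ has a solution of norm $O(|\tau|)$. Its $(y,u')$-part is an equilibrium $\hat e$ of the $y$-subsystem with $g_\xi(\hat e)=\tau$. Starting from $y=0$, approach $\hat e$ according to (6). Then $y_t$ and $\eta_{t+1}-\eta_t$ are $O(|\tau|)$ uniformly in $t$, and $\eta_{t+1}-\eta_t\to\tau$. So $\eta_t$ eventually crosses zero, and at that time $|z_t|=O(|\tau|)$. Letting $\tau\to0$ proves the claim.

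*Step 2: returning along the equilibria.* Let $(\Sigma,\xi)$ be admissible and not covered by Step 1, and let $\sigma=\lim_{r\to\infty}\xi^{0,r}$. Assume that (ii) holds for $(\Sigma,\sigma)$. If $\xi$ is not a hinge, assume also that all admissible hinge loops of the current size are steerable. We show that $(\Sigma,\xi)$ is steerable.

Fix $z_0$ and let $W=W_\xi(z_0)$. For an equilibrium $e$, put $r(e)=\operatorname{dist}(z_e,W)$. The set $\mathcal N=\{e: r(e)>0\}$ is relatively open among the equilibria.

For $e\in\mathcal N$, the set $(W-z_e)/r(e)$ is invariant for the zoom at $e$ with scale $r(e)$. It contains a unit vector and no shorter vector. So this zoom does not halve, and neither does any limit of such zooms. These limits are admissible, and Step 1 gives:

(†) No limit of zooms at points $e_j\in\mathcal N$ with scales $r(e_j)$ is steerable or has a linear neuron.

We claim that $\mathcal N$ is bounded. Otherwise, take $e_j\in\mathcal N$ with $R_j=|e_j|\to\infty$ and $e_j/R_j\to e_\infty$. Since $\xi^{0,R_j}\to\sigma$, the point $e_\infty$ is an equilibrium of $(\Sigma,\sigma)$. By (ii), for each $\epsilon>0$ some word drives $(\Sigma,\sigma)$ from $0$ to within $\epsilon$ of $z_{e_\infty}$. Multiply this word by $R_j$ and apply it to $(\Sigma,\xi)$ at $z_0$. By continuity, $\limsup r(e_j)/R_j\le\epsilon$. Hence $r(e_j)=o(R_j)$.

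On the other hand, every equilibrium satisfies, with $v=v_\xi(e)$,

$$\begin{bmatrix}A-I&B\\ C&G\end{bmatrix}e=\begin{bmatrix}-H\xi(v)\\ v-F\xi(v)\end{bmatrix}.$$

The matrix on the left is injective because there is no hidden equilibrium. So $R_j=O(|v_\xi(e_j)|)$. Along a subsequence, the zooms converge and some fixed neuron has pre-activation of magnitude at least a constant times $R_j$. By Lemma II.1, this neuron is linear in the limit, contradicting (†).

Next, we claim that $\mathcal N$ is closed. Otherwise, some $e_j\in\mathcal N$ converge to an equilibrium $e$ with $z_e\in W$. Then $r(e_j)\to0$, and a subsequence of the zooms converges to a hinge by Lemma II.1. If $\xi$ is not a hinge, this limit is steerable by assumption, contradicting (†).

If $\xi$ is a hinge, then (†) forces every component of $v_\xi(e)$ to be a breakpoint. The zoom at $e$ with scale one is then $\sigma$. By (ii) and (5), the state of every equilibrium lies in $W_\xi(z_e)\subseteq W$. So $\mathcal N$ is empty, again a contradiction.

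Thus $\mathcal N$ is compact and relatively open. Since $m\ge1$, it is empty by Lemma II.2(ii). In particular, $0\in W$.

*Step 3: lowering the growth rate.* We prove (ii). Let $\mathcal K$ be as in Lemma IV.3(i), and let $\mathcal K_0\subseteq\mathcal K$ consist of the pairs whose loops do not halve. This set is closed. For large $\lambda$, the input $u=0$ halves in one step, uniformly in $w$. Hence $\mathcal K_0$ is compact. Let $\lambda_*$ be the largest $\lambda$ occurring in $\mathcal K_0$, with $\lambda_*=1$ if $\mathcal K_0$ is empty.

Fix $\lambda>\lambda_*$. All centered loops $(\Sigma_\lambda,\sigma_w)$ halve, and this family is closed under zooms at equilibria. So all of them are steerable by Lemma IV.2(i). In particular, the zoom of $(\Sigma_\lambda,\sigma)$ at any equilibrium $e$, with scale one, can be driven from $-z_e$ arbitrarily close to $0$. By (5), this says that $z_e\in W_\sigma(0)$. Recall that this closed cone does not depend on $\lambda$.

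Now let $e$ be an equilibrium of $(\Sigma_{\lambda_*},\sigma)$. Then $|f_\sigma(e)/\lambda-z_e|=O(\lambda-\lambda_*)$, and the constant in Lemma II.2 is locally bounded in $\lambda$. So $e$ is a limit of equilibria of $(\Sigma_\lambda,\sigma)$ as $\lambda\downarrow\lambda_*$. This proves (ii) for $(\Sigma_{\lambda_*},\sigma)$.

Each centered loop $(\Sigma_{\lambda_*},\sigma_w)$ either has a linear neuron or satisfies $\lim_{r\to\infty}\sigma_w^{0,r}=\sigma$. By Steps 1 and 2, it is steerable. Therefore $\mathcal K_0$ is empty, $\lambda_*=1$, and (ii) holds for $(\Sigma,\sigma)$.

*Step 4: conclusion.* With (ii) available, Steps 1 and 2 show that all admissible hinge loops of the current size are steerable. Applying them once more gives (i). ∎

### D. Controller Synthesis

**Theorem IV.5** *(Exact Stabilizability Conditions):*

(i) For any fixed $q$, system (3) is locally exponentially stabilizable for every tame $\xi$ if and only if (R₀) holds.

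(ii) For $q=0$, system (3) is globally exponentially stabilizable for every tame $\xi$ if and only if (R) holds.

(iii) Under (R), each tame $\xi$ has a constant $c>0$ such that, for every $q\ne0$, some static feedback achieves (4) for $|z_0|\le c/\|q\|$.

*Proof:* We start with sufficiency. Under (R), the closure of $\{\xi^{0,r}:r>0\}$ is compact and consists of tame activations. They halve by Proposition IV.4. Lemma IV.2(ii) then gives inputs achieving (4) for $|z_0|\le r_0$, where $r_0=\epsilon/\|q\|$, or $r_0=\infty$ if $q=0$.

Under (R₀), the homogeneous activation $\lim_{r\to0}\xi^{0,r}$ gives an admissible loop, which halves. By openness, so does $\xi^{0,r}$ for all small $r$. Lemma IV.2(ii) gives inputs achieving (4) on a ball of some radius $r_0>0$.

To obtain a static feedback, let $V(z)$ be the infimum of $\sum_{t\ge0}|(z_t,u_t)|$ over the trajectories of (3) from $z$. Then $V(z)\ge|z|$, and $V(z)\le M'|z|$ for $|z|\le r_0$, where $M'=M/(1-\rho)$. When $0<V(z)<\infty$, let $k(z)$ be the first value of an input whose cost is within $|z|/2$ of $V(z)$. Set $k=0$ elsewhere. Then, wherever $V$ is finite,

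$$V(z^+)\le V(z)-\tfrac12|(z,k(z))| .$$

The set $\{V\le r_0\}$ is forward invariant and contains the ball of radius $r_0/M'$. On it, $V(z^+)\le(1-\frac1{2M'})V(z)$ and $|(z,k(z))|\le2V(z)$. This proves (4).

For necessity in (ii), project a convergent trajectory onto a residual. For necessity in (i), let $\sigma$ be homogeneous and fix $z_0$. Take the stabilized trajectory from $rz_0$ and divide it by $r$. For small $r$, the result satisfies (4) and solves (3) with $q$ replaced by $rq$. As $r\to0$, a diagonal subsequence converges to a trajectory of $(\Sigma,\sigma)$ from $z_0$ that tends to zero. Projecting it onto any residual with activation $\sigma$ gives (R₀). ∎

Small sublevel sets of $V$ are invariant and lie in any prescribed neighborhood of the origin, as the design problem of [1] requires.

We now express the frozen condition through LMIs. Let $D(\Delta)=\det(I-F\Delta)$, $\hat A=DA_\Delta$ and $\hat B=DB_\Delta$. By the Schur complement formula, their entries are determinants in which $\delta_i$ appears in only one column, so they are affine in each $\delta_i$. Let $X(\Delta)$ be a symmetric polynomial matrix of degree at most $N$ in each $\delta_i$, and set

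$$Y=D^2X-\hat AX\hat A^T+\hat B\hat B^T .$$

Let $X_\nu$ and $Y_\mu$ be the coefficients of $X$ and $Y$ in the tensor Bernstein bases on $[\alpha,\beta]^n$ of degrees $N$ and $N+2$. The $Y_\mu$ are affine in the $X_\nu$, so

$$X_\nu\succ0,\qquad Y_\mu\succ0\qquad\text{for all }\nu,\mu \tag{8}$$

is a finite system of LMIs.

**Corollary IV.6** *(Kalman's Conjecture for Stabilization):* Under (E), the following are equivalent:

(i) every frozen pair is stabilizable;

(ii) the LMIs (8) are feasible for some $N$;

(iii) for a given $q$, system (3) is locally exponentially stabilizable for every tame $\xi$;

(iv) for $q=0$, system (3) is globally exponentially stabilizable for every tame $\xi$.

*Proof:* Items (i), (iii) and (iv) are equivalent by Lemma IV.1 and Theorem IV.5. The remaining equivalence is a standard argument, cf. [20]. A pair $(A_\Delta,B_\Delta)$ is stabilizable if and only if some $X\succ0$ satisfies

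$$X-A_\Delta XA_\Delta^T+B_\Delta B_\Delta^T\succ0 .$$

The values of a polynomial on the box are convex combinations of its Bernstein coefficients, so (ii) implies (i).

Conversely, these inequalities are strict and convex in $X$. Under (i), a partition of unity gives a continuous solution $X(\Delta)$, and uniform approximation gives a polynomial one. As the degree of the basis grows, the Bernstein coefficients of a fixed polynomial approach its values at the grid points uniformly. Hence (8) holds for large $N$. ∎

No bound on the rate of variation of the slopes appears, although the slopes of (3) may jump at every step.

### E. Controllability

For controllability, neither (E) nor any regularity of the slope at finite points is needed.

**Theorem IV.7** *(Kalman's Conjecture for Controllability):* The following are equivalent:

(i) every frozen pair is controllable;

(ii) for every $\xi\in\mathcal S$ such that each $\xi_i(t)/t$ has limits at $\pm\infty$, there is $T$ such that the loop $(\Sigma,\xi)$ can be driven from any state to any state in exactly $T$ steps.

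The equivalence also holds with (ii) restricted to tame $\xi$.

*Proof:* Linear activations are tame, and tame ones have the limits in (ii). So we only need to prove that (i) implies (ii). Let $\sigma=\lim_{R\to\infty}\xi^{0,R}$, and let $K$ be the constant of Lemma II.2 for the surjective matrices $[A_\Delta\;\,B_\Delta]$.

*Step 1: a ray along which $f_\sigma$ is linear.* Consider the finitely many $\Delta$ formed from the slopes of $\sigma$. By controllability, each nonzero row of $[C_\Delta\;\,G_\Delta]$ gives a nonzero row of the rational matrix $C_\Delta(\lambda I-A_\Delta)^{-1}B_\Delta+G_\Delta$. We can therefore fix $\lambda\in(0,1/K)$ such that, for these $\Delta$, no nonzero row of $[C_\Delta\;\,G_\Delta]$ vanishes on $\ker[A_\Delta-\lambda I\;\;B_\Delta]$.

Among the solutions of $f_\sigma(e)=\lambda z_e$, choose one with the largest number of nonzero pre-activations. Let $\mathcal J$ index the zero ones. Choose one of the above $\Delta$ that agrees with the slopes of $\sigma$ at $v_\sigma(e)$ outside $\mathcal J$. Let $\sigma'$ equal $\sigma$ on $\mathcal J$ and be linear with slopes $\delta_i$ elsewhere. For small $p$,

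$$f_\sigma(e+p)=\lambda z_e+f_{\sigma'}(p),\qquad v_\sigma(e+p)=v_\sigma(e)+v_{\sigma'}(p).$$

By maximality and homogeneity, $v_{\sigma'}(p)$ vanishes on $\mathcal J$ at every zero of $\Phi(p)=f_{\sigma'}(p)-\lambda z$. So the zero set of $\Phi$ is the subspace $L$ of $\ker[A_\Delta-\lambda I\;\;B_\Delta]$ annihilated by the rows $\mathcal J$ of $[C_\Delta\;\,G_\Delta]$.

Eliminate the neurons outside $\mathcal J$. The frozen matrices of $\Phi$ are surjective and vanish on $L$, so their restrictions to $L^\perp$ are surjective. The origin is the only zero of $\Phi$ in $L^\perp$, and Lemma II.2(ii) forces $\dim L^\perp=l$. Thus $L$ has dimension $m$ and is the whole kernel. By the choice of $\lambda$, the rows $\mathcal J$ of $[C_\Delta\;\,G_\Delta]$ vanish. Hence $f_\sigma(p)=[A_\Delta\;\,B_\Delta]p$ near $e$, and by homogeneity near each point of the trajectory $\lambda^te$.

*Step 2: an exact connection along the ray.* Since $(A_\Delta,B_\Delta)$ is controllable, there are $\epsilon>0$ and a word of length $l$, affine in $(x,x')$, that drives $f_\sigma$ from $x$ to $x'$ whenever $|x-z_e|\le\epsilon$ and $|x'-\lambda^lz_e|\le2\epsilon$.

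Write $f_R$ for the dynamics with activation $\xi^{0,R}$. For large $R$, the endpoint of this word under $f_R$ is within $\epsilon$ of $x'$, uniformly in $(x,x')$. By Brouwer's theorem, as in [11], $f_R$ can be driven in $l$ steps from any point within $\epsilon$ of $z_e$ to any point within $\epsilon$ of $\lambda^lz_e$.

*Step 3: reaching and leaving the ray.* Let $z_{\rm in}$ and $z_{\rm out}$ be arbitrary states. The plant $\Sigma_\lambda$ has only trivial residuals, so Proposition IV.4(ii) gives $z_e\in W_\sigma(0)$. Fix a word, of length $T_1$, that drives $f_\sigma$ from $0$ to within $\epsilon/2$ of $z_e$. For large $R$, it drives $f_R$ from $z_{\rm in}/R$ to within $\epsilon$ of $z_e$.

Next, choose $T_2$ with $(K\lambda)^{T_2}\lambda^l|z_e|<\epsilon/2$. We construct a trajectory of $f_R$ backward from $x_{T_2}=z_{\rm out}/R$. Given $x_{t+1}$, Lemma II.2(i) at the point $\lambda^{l+t}e$ gives $(x_t,u_t)$ with $f_R(x_t,u_t)=x_{t+1}$ and

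$$|x_t-\lambda^{l+t}z_e|\le K|x_{t+1}-\lambda^{l+t+1}z_e|+o(1)\qquad(R\to\infty).$$

So $x_0$ is within $\epsilon$ of $\lambda^lz_e$ for large $R$. Step 2 joins the two pieces. Multiplying the resulting trajectory by $R$ drives $(\Sigma,\xi)$ from $z_{\rm in}$ to $z_{\rm out}$ in $T=T_1+l+T_2$ steps, and $T$ does not depend on these states. ∎

**Proposition IV.8** *(Continuous Time):* Consider $\dot z=f_\xi(z,u)$ with piecewise continuous inputs. Lemma IV.1 and Theorem IV.7 remain true, with $T$ a real time. Moreover, (R) holds if and only if, for every tame $\xi$, there are $M>0$ and $\rho\in(0,1)$ such that every initial state admits an open-loop input achieving (4).

*Proof:* Make the following substitutions.

- Words are piecewise continuous inputs on compact intervals.
- Equilibria are zeros of $f_\xi$, and (5) reads $f_\zeta(p)=f_\xi(e+rp)/r$.
- The map $f_\xi(p)-z$ becomes $f_\xi(p)$, and $A-I$ becomes $A$, also in the definition of a hidden equilibrium.
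- The second equation of (7) becomes $\dot\eta=g_\xi$.
- The plant $\Sigma_\lambda$ is obtained by replacing $A$ with $A-(\log\lambda)I$. Homogeneous trajectories are again multiplied by $\lambda^{-t}$.

Gronwall's inequality gives continuous dependence, and halving with $u=0$ for large $\lambda$. The proofs of Lemmas IV.2 and IV.3 and Proposition IV.4 then apply as written, and give the statement about (R). In Lemma IV.1, the bound becomes $\sup a(\Delta')<0$.

In Theorem IV.7, use the eigenvalue $\log\lambda$ in Step 1 and a time interval of length $l$ in Step 2. For the last piece in Step 3, apply the argument for the first piece to the time-reversed plant, with $(A,B,H)$ replaced by $(-A,-B,-H)$ and $\lambda$ by $1/\lambda$. ∎

We close this section with two examples.

**Example IV.9** *(Time-Varying Slopes Are Conservative):* Let $J$ be the planar rotation by $\pi/2$, let $\gamma\ge1$ and $[\alpha,\beta]=[-1,1]$, and consider

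$$z^+=\gamma Jz+\begin{bmatrix}u\\ \xi_0(u)\end{bmatrix}+H_1\xi(C_1z),\qquad \|H_1\|\,\|C_1\|<\gamma ,$$

with any number of neurons. For real $\mu$, both singular values of $\gamma J-\mu I$ are at least $\gamma$. So no $A_\Delta$ has a real eigenvalue. Since $B_\Delta\ne0$, all frozen pairs are controllable. For every tame activation, the system is therefore controllable and globally exponentially stabilizable.

Now give $\xi$ the slope zero and $\xi_0$ the time-varying slope $(-1)^t$. The input direction at time $t$ is parallel to $w_t=J^t(1,1)^T$, which is orthogonal to $w_{t+1}$. Hence $w_{t+1}^Tz_{t+1}=\gamma w_t^Tz_t$ for every input. Any certificate that is valid for arbitrarily time-varying slopes must fail. For $H_1=0$, the system belongs to the main class of [1], and this applies to the synthesis LMI given there. •

**Example IV.10** *(Failure Without Tameness):* Let $\omega(t)=\pi\log_2\max\{1,|t|\}$ and $\chi(t)=(t,\,t\cos\omega(t),\,t\sin\omega(t))$. For $u\in\mathbb R^3$, put $\phi(u)=\|u-\chi(u_1)\|_1$. Consider the system with state $(y,\eta)\in\mathbb R^3\times\mathbb R$

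$$y^+=u,\qquad \eta^+=2\eta+u_1+7\big(\|u-2y\|_1+\phi(u)\big).$$

Its network is feedforward with seven neurons, namely $\chi_2$, $\chi_3$ and five absolute values. All slopes lie in $[-5,5]$.

Every frozen pair passes the Hautus test. The rows for $y$ have full rank through $u$, so it suffices to find a vector that they annihilate and the row for $\eta$ does not. For $\lambda\ne2$, take $(y,\eta,u)=(0,1,0)$. For $\lambda=2$, take $u=2y=(1,\delta_2,\delta_3)$, where $\delta_2,\delta_3$ are the frozen slopes of $\chi_2,\chi_3$. The five absolute-value neurons then have zero pre-activation, and the row for $\eta$ equals one.

For $|t|\ge1$, we have $\omega(2t)=\omega(t)+\pi$. Also, $\chi$ is $11$-Lipschitz in the $1$-norm. Thus, for all $y$ and $u$,

$$4|y_1|-4\le\|\chi(2y_1)-2\chi(y_1)\|_1\le12\|u-2y\|_1+\phi(u)+2\phi(y).$$

It follows that $|u_1|\le2+7\|u-2y\|_1+\phi(u)/2+\phi(y)$. So $h=\eta-\phi(y)/2-2$ satisfies $h^+\ge2h$ for every input, and all trajectories starting with $h>0$ diverge. The system is neither controllable nor globally stabilizable. •

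**Remark IV.11** *(Computational Aspects):* The size of (8) is exponential in the number of neurons. These LMIs certify that a controller exists, but the controller is built from the finitely many words of Lemma IV.2 or from the value function $V$. Since the proofs use compactness, they give no explicit bounds on $N$, $T$, $M$ or $\rho$. When (E) fails, checking (R) is an absolute stability problem. The case $m=0$ shows that this is unavoidable. •

## V. Conclusions

We have characterized the neural feedback loops that can be exponentially stabilized for every tame activation, locally with bilinear terms and globally without them. Kalman's conjecture can fail for stabilization only through neurons that some choice of constant slopes isolates from the input. For controllability without bilinear terms, testing linear activations always suffices within the tame class. Open questions include the existence of continuous stabilizers, quantitative bounds on horizon and overshoot, and the effect of input constraints.
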